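# CONTRACTIBILITY OF THE ADMISSIBILITY SET FOR THE THREE-DIMENSIONAL STATIONARY NAVIER-STOKES EQUATIONS WITH DIRICHLET CONTROLS

Claude

*Autonomous unpublished manuscript*

Abstract. — *We consider the stationary Navier-Stokes equations in a smooth bounded connected domain of $\mathbb R^3$, with a smooth body force and a smooth boundary velocity of zero total flux. The boundary velocity may be altered, without restriction on size, on a nonempty open patch. We prove that the set of all resulting flows, which is the admissibility set of Gunzburger, Hou and Svobodny, is nonempty, contractible, and diffeomorphic to Hilbert space. The viscosity, the patch, and the fluxes through the individual boundary components are arbitrary. In particular, Leray's flux problem becomes solvable after a change of the data on any patch, and any two admissible flows are joined by a path of stationary flows. Consequences for optimal control are derived.*

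## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^3$ be a bounded connected domain with $C^\infty$ boundary $\Gamma$, and let $\Gamma_c$ be a nonempty open subset of $\Gamma$. Fix $\nu>0$, a force $f\in C^\infty(\bar\Omega)$, and a velocity $b\in C^\infty(\Gamma)$ with $\int_\Gamma b\cdot n=0$. Consider the system

$$-\nu\Delta u+u\cdot\nabla u+\nabla p=f,\quad \operatorname{div}u=0\ \text{ in }\Omega,\qquad u=b+g\ \text{ on }\Gamma. \tag{1.1}$$

The control $g$ belongs to the space $\mathbf W_n(\Gamma_c)$ of fields in $H^1_0(\Gamma_c)$ with zero flux, extended by zero to $\Gamma$. The *admissibility set* $\mathcal U_{ad}$ consists of all solutions $(u,p,g)\in H^1(\Omega)\times L^2_0(\Omega)\times\mathbf W_n(\Gamma_c)$. Gunzburger, Hou and Svobodny [9] minimize over this set the functionals

$$\mathfrak J=\frac14\int_\Omega|u-u_0|^4+\frac\nu2\|g\|_{1,\Gamma_c}^2,\qquad 
\mathcal K=\frac\nu2\int_\Omega|\nabla u+\nabla u^T|^2-\int_\Omega f\cdot u+\frac\nu2\|g\|^2_{1,\Gamma_c},\tag{1.2}$$

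where $u_0\in L^4(\Omega)$.

Lemma 3.2 of [9] states that the linearized constraint operator is onto. It is used there to obtain Lagrange multipliers, but it also says that $\mathcal U_{ad}$ is a manifold. We ask *which* manifold it is.

The question bears on [9] in two ways. First, optimal solutions there are local minimizers, and every connected component of $\mathcal U_{ad}$ would carry one. Second, $\mathcal U_{ad}$ is shown there to be nonempty by taking $g=0$ and quoting the classical existence theorem. For large data that theorem requires zero flux through *each* component of $\Gamma$. Under the total flux condition alone, existence with $g=0$ is Leray's problem [13].

Our answer, Theorem 5.3, is that **under the assumptions above, $\mathcal U_{ad}$ is nonempty and diffeomorphic to $\ell^2$.** We obtain no bound on the controls involved, and we treat only dimension three and smooth data.

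Leray's problem was solved for plane and axially symmetric flows by Korobkov, Pileckas and Russo [12]; see [19] for Lipschitz domains, and [7] for data close to a potential flow. To our knowledge it is open in general three-dimensional domains. Our result needs no symmetry or smallness, but it does not settle that problem, since $g$ need not vanish.

Connectedness of the set of steady states is the basis of the quasi-static method of Coron and Trélat [3], which was applied to explicit Couette flows in [17]. If $\Gamma_c=\Gamma$, $f=0$ and $\Omega$ is star-shaped, the scaling $\lambda u(\lambda x)$ joins every smooth flow to rest. We know of no general result when part of the boundary is uncontrolled. The global controllability theorems of [10] and [14] allow such walls, but the trajectories they produce are not stationary.

The proof starts from an arbitrary family of solenoidal fields and pushes its residual force out through $\Gamma_c$ in finitely many steps. Each step adds a potential flow that is exponentially large inside a small sphere and exponentially small outside it. The closest construction we know is that of Pellegrino and Teixeira [16], who extend families of $p$-harmonic functions approximately across spherical caps by means of homogeneous solutions of high degree. Their argument rests on a convex energy, which is absent here.

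Large potential flows are also the basic tool of Coron's return method [2]. The pattern of local extension followed by gluing comes from Oka theory [6]. In Section 3 we borrow Boussinesq's use of the potential and stream function as coordinates, and the scalar reductions behind Cowling's antidynamo theorem.

Section 2 describes the local structure of $\mathcal U_{ad}$. Section 3 contains the main estimates, for the equations linearized about the potential flow. Section 4 gives the local nonlinear construction, Section 5 proves the theorem, and Section 6 returns to the functionals (1.2).

### 1.1. Notation

After rescaling we may take $\nu=1$. The norm of $H^k$ is $\|\cdot\|_k$, and $V$ is the space of solenoidal fields in $H^1_0$. We write $F\equiv F'$ if $F-F'$ is a gradient, and set

$$\mathcal N(u)=\operatorname{curl}\operatorname{curl}u+(\operatorname{curl}u)\times u .$$

Let $X$ be the Hilbert space of solenoidal $z\in H^1(\Omega)$ with $z|_\Gamma\in\mathbf W_n(\Gamma_c)$, with squared norm $\|z\|_1^2+\|z\|_{1,\Gamma}^2$. Let $u_*$ be a smooth solenoidal extension of $b$. Since $u$ determines $p$ and $g$, we identify

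$$\mathcal U_{ad}=\{u\in u_*+X:\ \mathcal N(u)\equiv f\}.$$

By pushing a small piece of $\Gamma_c$ outward, we fix a smooth domain $\Omega_e\supset\Omega$ with $\overline{\Gamma\cap\Omega_e}\subset\Gamma_c$, and an open ball $B\Subset\Omega_e\setminus\bar\Omega$. Standard regularity theory for the Stokes system [18] is used freely.

## 2. THE ADMISSIBILITY SET AS A MANIFOLD

We need unique continuation as in Fabre and Lebeau [5], for a coefficient that may be unbounded.

**LEMMA 2.1 :** *On a connected open set, let $u\in W^{1,3}_{loc}$, and let $\mu\in H^1_{loc}$ be solenoidal. Suppose that $\langle\mathcal N'(u)z,\mu\rangle=0$ for all solenoidal $z\in C_c^\infty$. If $\mu$ vanishes on a ball, then $\mu=0$.*

*Proof :* Put $\xi=\operatorname{curl}\mu+u\times\mu$. For some $\phi$,

$$\operatorname{curl}\xi+\nabla\phi=(\operatorname{curl}u)\times\mu,\qquad \operatorname{div}\xi=\mu\cdot\operatorname{curl}u-u\cdot\xi ,$$

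and elliptic regularity gives $\xi,\phi\in H^1_{loc}$. It suffices to show that if $\mu=0$ in a ball $B'$, then $\mu=0$ near each $x_0\in\partial B'$. We may assume that $\phi=0$ in $B'$.

Let $x'$ be the midpoint of the radius ending at $x_0$, and let $\Phi=\exp(-\lambda|x-x'|^2)$ with $\lambda$ large. The Carleman estimate with $H^{-1}$ data [5], [11] states that, for large $\tau$,

$$[v]:=\tau^{1/2}\|e^{\tau\Phi}v\|_0+\tau^{-1/2}\|\nabla(e^{\tau\Phi}v)\|_0\le C\|e^{\tau\Phi}F\|_0$$

whenever $\Delta v=\operatorname{div}F$ and $v,F$ are supported near $x_0$. Also $\|e^{\tau\Phi}v\|_{L^3}\le C[v]$ and $\|e^{\tau\Phi}v\|_{L^6}\le C\tau^{1/2}[v]$.

Apply this to $\chi\mu$ and $\chi\xi$, where $\chi$ is a cutoff at $x_0$, using $\Delta=\nabla\operatorname{div}-\operatorname{curl}\operatorname{curl}$. Up to cutoff terms of size $O(e^{\tau(\Phi(x_0)-c)})$ with $c>0$, we get

$$\tau^{1/2}[\chi\mu]\le C[\chi\xi]+C\|u\|_{L^6}\tau^{1/2}[\chi\mu],\qquad [\chi\xi]\le C\|\nabla u\|_{L^3}\tau^{1/2}[\chi\mu]+C\|u\|_{L^6}[\chi\xi].$$

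The norms of $u$ are taken over $\operatorname{supp}\chi$, so they can be made small. Absorbing these terms and letting $\tau\to\infty$ gives the claim. ∎

**LEMMA 2.2 :** *Let $L_t$ be a norm-continuous family of surjections between Hilbert spaces, with $t$ in a compact space, and let $\mathcal Q$ be a bounded quadratic map. Let $e(t,x)$ be continuous for $\|x\|\le1$, with sufficiently small supremum and sufficiently small Lipschitz constant in $x$. Then $L_tx+\mathcal Q(x)+e(t,x)=0$ has a continuous solution $x_t$ that vanishes whenever $e(t,0)=0$.*

*Proof :* The map $x\mapsto-L_t^*(L_tL_t^*)^{-1}(\mathcal Q(x)+e(t,x))$ is a uniform contraction of a small ball. ∎

**PROPOSITION 2.3 :** *The set $\mathcal U_{ad}$ is a closed smooth submanifold of $u_*+X$, with infinite-dimensional tangent spaces. Every continuous map from a compact space into $\mathcal U_{ad}$ is homotopic in $\mathcal U_{ad}$ to one that is continuous into $H^9(\Omega)$.*

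*Proof :* Let $X_0\subset X$ consist of the smooth fields with trace in $C_c^\infty(\Gamma_c)$. An admissible $u$ has trace in $H^1(\Gamma)$ and satisfies $u\cdot\nabla u\in L^{3/2}$, so $u\in H^{3/2}+W^{2,3/2}\subset W^{1,3}$. The operator $\mathcal N'(u):V\to V^*$ is Fredholm.

If $\mu\in V$ annihilates $\mathcal N'(u)(V+X_0)$, extend $\mu$ by zero and $u$ in $W^{1,3}$ to $\Omega_e$. Lemma 2.1 gives $\mu=0$. Thus $\mathcal N'(u)$ maps $V+X_0$ onto $V^*$. Since $X/V$ is infinite-dimensional, the first assertion follows.

For a compact family $u_t$, there is a finite-dimensional $\mathcal F\subset X_0$ such that every $\mathcal N'(u_t)$ maps $V+\mathcal F$ onto $V^*$. The space $V+X_0$ is dense in $X$. Hence orthogonal projection gives a continuous, uniformly small family $d_t$ with $u_t+d_t\in u_*+V+\mathcal F'$, where $\mathcal F'\subset X_0$ is finite-dimensional.

By Lemma 2.2 we can solve $\mathcal N(u_t+\tau d_t+z)\equiv f$ for $z\in V+\mathcal F$, continuously in $t$ and $\tau\in[0,1]$, with $z=0$ at $\tau=0$. At $\tau=1$ the traces lie in a finite-dimensional space of smooth fields, and Stokes regularity applies. ∎

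## 3. THE EQUATIONS LINEARIZED ABOUT A FAST POTENTIAL FLOW

In Sections 3 and 4, $\delta>0$ is small and $N\ge N_0(\delta)\geq 1/\delta$ is large. The constants in $\lesssim$, $\simeq$ and $O(\cdot)$ depend on neither. We write $\langle t\rangle=(1+t^2)^{1/2}$.

### 3.1. The potential flow and the weights

We use the coordinates $s=-\log R$, where $R=|x|$, the latitude $y$, and the longitude $\theta$. The volume form is $J\,ds\wedge dy\wedge d\theta$, with $J=R^3\cos y$. Superscripts denote coordinate components, e.g., $\mu^\theta=\mu\cdot\nabla\theta$, and $\partial_\theta$ acts on these components. Velocities and forces are identified with 1-forms, and vorticities with 2-forms.

Let $Y''-\tan y\,Y'+N(N-1)Y=0$, with $Y(0)=1$ and $Y'(0)=0$. For $|y|\le1$ and $|s|\le 1$, set

$$h=e^{Ns}Y(y),\qquad U=\nabla h,\qquad \psi=-N^{-1}\partial_yh,\qquad \zeta=h+i\psi,\qquad\rho=|\zeta| .$$

Then $h$ is harmonic, and

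$$\partial_s\zeta=N\zeta,\qquad\partial_y\zeta=iN\zeta+i(\psi\tan y-h).\tag{3.1}$$

Hence $\rho\simeq e^{Ns}$, and $\arg\zeta$ is a function of $y$ with derivative $N+O(1)$. Put

$$\alpha+i\beta=\zeta^{1/2},\qquad\Lambda=\frac{N^2\rho}{4R^2},\qquad E=1+e^{Ns},\qquad\Xi=\frac{E^{1/2}}{\langle\beta\rangle}.$$

We call the cones $\beta=0$ *seams*, and the regions between consecutive seams *cells*. Each cell has width $\simeq1/N$ and contains one cone $\alpha=0$. Choose a seam $y=y_N\in[1/2,1]$ and let

$$D=\{-\delta<s<1,\ |y|<y_N\},\qquad S=\{|s|<1\}.$$

From (3.1) we get $U\cdot\nabla\psi=O(N\rho|\psi|)$, and then

$$|U|^2=4\rho\Lambda,\qquad|\nabla^2h|\lesssim\Lambda,\qquad \frac{\nabla^2h(U,U)}{|U|^2}=U\cdot\nabla\log|U|=\Lambda\Big(\frac{4h}\rho+O(N^{-1})\Big).\tag{3.2}$$

Moreover, $U\cdot\nabla\alpha=2\Lambda\alpha$, $U\cdot\nabla\beta=-2\Lambda\beta$ and $|\nabla\alpha|^2=|\nabla\beta|^2=\Lambda$, each up to a factor $1+O(N^{-1})$. Finally, $\nabla\alpha\cdot\nabla\beta=O(\Lambda/N)$ and $|\Delta\alpha|+|\Delta\beta|\lesssim N\rho^{1/2}$.

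Let $k(\alpha,\beta)>0$ be even in each variable, with $|\partial_\alpha^i\partial_\beta^jk|\lesssim\langle\alpha\rangle^{-i}\langle\beta\rangle^{-j}k$. With $Z=\alpha\partial_\alpha-\beta\partial_\beta$, the preceding formulas give

$$(-\Delta\pm U\cdot\nabla)k=\Lambda\big(-\partial_\alpha^2-\partial_\beta^2\pm2Z+O(N^{-1})\big)k,\qquad|\nabla k|\lesssim\Lambda^{1/2}\min(1,\rho^{1/2})\,k.\tag{3.3}$$

On the seams, $\partial_yk=0$ and $U^y=0$.

Fix $\epsilon=1/200$ and $\kappa=1-\epsilon/2$. The function $\varphi(t)=\int_{\mathbb R}|t-\tau|^{-\kappa}e^{-\tau^2}d\tau$ is the profile of a self-similar solution of the heat equation. It is even and satisfies

$$-\varphi''-2t\varphi'=2\kappa\varphi,\qquad\varphi\simeq\langle t\rangle^{-\kappa},\qquad|\varphi^{(j)}|\lesssim\langle t\rangle^{-j}\varphi .$$

With a large absolute constant $M$, fixed in Lemma 3.1, define

$$\sigma=\frac{M+\alpha^2}{M+\rho},\qquad W^{a,q}=\frac{\varphi(\beta)}{\varphi(\alpha)}\,\sigma^a(M+\rho)^q,$$

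$$W=W^{1/4,\,\epsilon},\qquad W_1=W^{1/4,\,\epsilon-1},\qquad W_2=W^{9/8,\,\epsilon},\qquad \bar W=E^\epsilon\,\Xi^\kappa .$$

We write $\|F\|_W^2=\int_DW|F|^2$, and likewise for other weights. Since $E^{-1}\lesssim\sigma\le1$,

$$W\simeq\sigma^{1/4+\kappa/2}\bar W,\qquad W_1\simeq W/E\lesssim W_2=\sigma^{7/8}W,\qquad EW\gtrsim E^{1/4}.\tag{3.4}$$

On $\{\sigma\le1/2\}$ we have $s>0$, $|\beta|>2$ and $\Xi\simeq1$. On $\{\sigma\ge1/8\}$ we have $W\simeq W_2\simeq\bar W$. Choose cutoffs $\chi_1,\chi_2$, functions of $\sigma$, such that $\chi_j=1$ for $\sigma\le j/8$ and $\chi_j=0$ for $\sigma\ge j/4$. Then $|\nabla\chi_j|\lesssim N$.

Across one cell, $\int\Xi^\kappa dy\lesssim N^{-1}$ and $\int\Xi^{2-\kappa}dy\lesssim N^{-1}E^{\epsilon/4}$. With $\ell=\log(2+\rho)$, it follows that

$$\int_D\ell^4\min(\rho,1)\Big(\frac{\Xi^2}{\bar W}+\frac{\Xi^4}{EW}\Big)\lesssim\frac1N .\tag{3.5}$$

For the second term, use $\Xi^2\le E$ where $\sigma\ge1/8$, and (3.4) elsewhere.

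Next, $EW\simeq\langle\alpha\rangle^{1/2+\kappa}\,\Xi^\kappa E^{3/4+\epsilon-\kappa/2}$. Thus $E^{3/4}W$ is comparable to an increasing function of $s$ on each ray. Schur's test, applied to the kernel $(E(s)/E(s'))^{1/8}1_{s<s'}$, shows that $Ik=\int_s^1k\,ds'$ satisfies

$$\|E^{1/2}Ik\|_W\lesssim\delta\|E^{1/2}k\|_W,\qquad\|1_{\rho\ge1}E^{1/2}Ik\|_W\lesssim N^{-1}\|1_{\rho\ge1}E^{1/2}k\|_W.\tag{3.6}$$

Set

$$\mathcal B(v,v')=\int_D\nabla v\cdot(\nabla v'-Uv'),\qquad\mathcal E_W(v)=\int_DW(|\nabla v|^2+\Lambda|v|^2).$$

**LEMMA 3.1 :** *Let $\tilde W$ be $W$, $W_1$ or $W_2$, and let $v\in C^\infty(\bar D)$ vanish near $s=1$. Then*

$$\|E^{1/2}v\|^2_{\tilde W}\lesssim\delta^2\,\mathcal E_{\tilde W}(v),\qquad\mathcal E_{\tilde W}(v)\lesssim\mathcal B(v,\tilde Wv).$$

*Both estimates remain true if $\nabla$ is replaced throughout by its meridional part $\nabla_m$.*

*Proof :* For $s>0$ we have $E\lesssim\Lambda/N^2$. For $s<0$, integrate $\partial_sv$ from the layer $0<s<1/N$. This proves the first estimate, and also $\int_{s=-\delta}v^2\lesssim\mathcal E_{\tilde W}(v)$.

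Write $\tilde W=W^{a,q}=k_+/k_-$ with $k_-=\varphi(\alpha)$. Integration by parts gives

$$\begin{aligned}\mathcal B(v,\tilde Wv)={}&\int_D\tilde W|\nabla v-v\nabla\log k_-|^2+\int_D\Theta\Lambda\tilde Wv^2\\&+\frac12\int_{\partial D}\frac{v^2}{k_-^2}\,(\partial_n-U\cdot n)(k_+k_-),\end{aligned}\tag{3.7}$$

where $2\Lambda\Theta=\sum_\pm k_\pm^{-1}(-\Delta\pm U\cdot\nabla)k_\pm$. The boundary integrand vanishes on the seams and is $O(Ne^{-N\delta})v^2$ on $s=-\delta$.

The first and second $(\alpha,\beta)$-derivatives of $\sigma^a(M+\rho)^q$ are $O(M^{-1/2})$ times that function. Also $Z\log\sigma\ge2\beta^2/(M+\rho)$. By (3.3), if $M$ and then $N$ are large,

$$\Theta\ge2\kappa+\frac{2a\beta^2+2q(\alpha^2-\beta^2)}{M+\rho}-\frac\epsilon2\ \ge\ \frac\epsilon2,\tag{3.8}$$

because $|q|\le1-\epsilon$. Since $|\nabla\log k_-|^2\lesssim\Lambda$, the second estimate follows. The argument applies equally to $\nabla_m$. ∎

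### 3.2. Estimates for the adjoint system

A *test pair* consists of a solenoidal $\mu\in C_c^\infty(D)$ and a function $\phi\in C^\infty(\bar D)$ vanishing near $s=1$. For such a pair, put

$$G=\operatorname{curl}\mu+U\times\mu-\nabla\phi,$$

$$A=A_1\,dy+A_2\,d\theta,\qquad A_1=-I(J\mu^\theta),\quad A_2=I(J\mu^y).$$

Then $\operatorname{curl}A=\mu$.

**PROPOSITION 3.2 :** *Every test pair satisfies*

$$\|E^{1/2}\mu\|_{W_2}+N^{-1}\|\nabla\mu\|_{W_2}\lesssim\delta\|G\|_W,\tag{3.9}$$

$$\|\Lambda^{1/2}\mu^\theta\|_W\lesssim\|G\|_W,\qquad N\|1_{\rho\ge1}E^{1/2}A\|_W\lesssim\delta\|G\|_W.\tag{3.10}$$

*Proof :* *Step 1.* For any function $k$,

$$\int(\operatorname{curl}\mu+U\times\mu)\cdot(\nabla k-Uk)=\int\operatorname{curl}(e^h\mu)\cdot\nabla(e^{-h}k)=0 .$$

Thus $\mathcal B(\phi,k)=-\int G\cdot(\nabla k-Uk)$. Taking $k=W_1\phi$ and using Lemma 3.1, we obtain

$$\|E^{-1/2}\nabla\phi\|_W\lesssim\|G\|_W.\tag{3.11}$$

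*Step 2.* Taking the curl of $G$ gives

$$-\Delta\mu-U\cdot\nabla\mu+(\nabla^2h)\mu=\operatorname{curl}G.\tag{3.12}$$

Since $U\cdot\nabla\theta=0$ and $\Delta\theta=0$, this implies

$$(-\Delta-U\cdot\nabla)\mu^\theta=\operatorname{div}\big(G\times\nabla\theta-2(\nabla^2\theta)\mu\big).$$

Lemma 3.1 then yields

$$\mathcal E_W(\mu^\theta)^{1/2}\lesssim\|G\|_W+\|\mu\|_W.\tag{3.13}$$

*Step 3.* Let $K\ge1$, and suppose that the pair contains only $\theta$-frequencies of modulus at most $KN$. By (3.6) and (3.13),

$$\|E^{1/2}\partial_\theta A_1\|_W\lesssim\delta\|E^{1/2}\partial_\theta\mu^\theta\|_W\lesssim K\delta(\|G\|_W+\|\mu\|_W).$$

Let $\xi=(-x_2,x_1,0)$, so that $\xi\times\mu=\nabla_mA_2-\partial_\theta A_1\nabla y$. Multiply the definition of $G$ by $WA_2\xi$ and integrate:

$$\int(\xi\times\mu)\cdot(\nabla-U)(WA_2)=\int WA_2\big(\xi\cdot(G+\nabla\phi)-2\mu_3\big).$$

The meridional form of Lemma 3.1 gives

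$$\|\nabla_mA_2\|_W\lesssim\|E^{1/2}\partial_\theta A_1\|_W+\delta\big\|E^{-1/2}(|G|+|\nabla\phi|+|\mu|)\big\|_W .$$

Now $|\mu|\lesssim|\nabla_mA_2|+|\partial_\theta A_1|+|\mu^\theta|$. By (3.11), (3.13) and Lemma 3.1, we get $\|\mu\|_W\lesssim K\delta(\|G\|_W+\|\mu\|_W)$. Hence, if $K\delta$ is small,

$$\|\mu\|_W\lesssim K\delta\|G\|_W.\tag{3.14}$$

*Step 4.* Now let the pair be arbitrary. Splitting $\mu$ along and across $U$, and using (3.2), we find

$$\nabla^2h(\mu,\mu)\ge\Lambda\Big(\frac{4h}\rho-\frac1{20}\Big)|\mu|^2-C\rho^{-1}|U\times\mu|^2 .$$

Recall that $h=\alpha^2-\beta^2$ and $\rho=\alpha^2+\beta^2$. For the weight $W_2$, (3.8) shows that $\Theta+4h/\rho\ge\frac14-\frac72\epsilon-o(1)$ as $\rho\to\infty$. So this quantity exceeds $1/5$ for $\rho\ge M_1$, if $M_1$ is large.

Multiply (3.12) by $W_2\mu$ and apply (3.7) to each Cartesian component. With a constant independent of $M_1$,

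$$\mathcal E_{W_2}(\mu)\lesssim\|G\|_W^2+\int_{\rho\ge M_1}\frac{W_2}\rho|U\times\mu|^2+M_1N^2\int_{\rho\le M_1}W_2|\mu|^2 .$$

Since $U\times\mu=G+\nabla\phi-\operatorname{curl}\mu$, (3.11) bounds the middle term by $C\|G\|_W^2+CM_1^{-1}\mathcal E_{W_2}(\mu)$. Fix $M_1$ so that the second of these is absorbed.

The map $(\mu,\phi)\mapsto G$ preserves $\theta$-frequencies, and different frequencies are orthogonal in our weighted norms. Splitting $\mu$ at frequency $KN$ and using (3.14), we obtain

$$\|\mu\|_{W_2}^2\lesssim K^2\delta^2\|G\|_W^2+(KN)^{-2}\mathcal E_{W_2}(\mu).$$

Fix $K$ with $M_1/K^2$ small, and only then take $\delta$ small. It follows that $\mathcal E_{W_2}(\mu)\lesssim N^2\delta^2\|G\|_W^2$ and $\|\mu\|_{W_2}\lesssim\delta\|G\|_W$. This is (3.9). Since $W\lesssim EW_2$, the first estimate in (3.10) now follows from (3.13).

*Step 5.* We have

$$|\mu^y|+|\mu^\theta|\lesssim\frac{|U\times\mu|}{|U|}+\frac{|\psi|}{\rho}|\mu|,\qquad \frac{\psi^2}{\rho^2}\le4\sigma .$$

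Therefore

$$\big\|1_{\rho\ge1}E^{1/2}(\mu^y,\mu^\theta)\big\|_W\lesssim N^{-1}\big\|E^{-1/2}(G,\nabla\phi,\nabla\mu)\big\|_W+\|E^{1/2}\mu\|_{W_2}\lesssim\delta\|G\|_W .$$

An application of (3.6) completes the proof. ∎

For a force $F$, let $\|F\|_*$ be the supremum of $\int F\cdot\mu$ over test pairs with $\|G\|_W\le1$. This seminorm vanishes on gradients. Proposition 3.2 and (3.4) give

$$\|F\|_*\lesssim\delta\|F\|_{1/(EW_2)}\lesssim\delta\|F\|_{1/W},\qquad\|k\nabla\theta\|_*\lesssim\|k\|_{1/(\Lambda W)},\tag{3.15}$$

$$\|\chi_1F\|_*\lesssim\delta N^{-1}\|E^{-1/8}\operatorname{curl}(\chi_1F)\|_0.\tag{3.16}$$

For (3.16) we used $\int\chi_1F\cdot\mu=\int\operatorname{curl}(\chi_1F)\cdot A$.

Let $\mathcal H$ be the space of fields in $L^2(D)$ whose extension by zero is solenoidal in $S$. If $\|F\|_*<\infty$, apply the Riesz theorem in the $\|\cdot\|_W$-closure of the set of all $G$. This gives a field $\omega=TF$ such that $\int\omega\cdot G=\int F\cdot\mu$ for all test pairs. Thus

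$$\omega\in\mathcal H,\qquad\operatorname{curl}\omega+\omega\times U\equiv F\ \text{ in }D,\qquad\|\omega\|_{1/W}=\|F\|_*.\tag{3.17}$$

The operator $T$ is linear and commutes with rotations in $\theta$, hence with $\partial_\theta$.

### 3.3. Recovery of the velocity

Fix $\eta(s)\in C_c^\infty(-1,1)$ with $0\le\eta\le1$ and $\eta=1$ for $|s|\le1/2$. Extend $\chi_2$ by zero to $S$, and put

$$\gamma=\eta E^{-3\epsilon}(\chi_2+E^{-1/4}).$$

Let $\|\cdot\|_{(a,q)}$ denote the norm of $L^a_\theta L^q_{s,y}$ on $D$.

**LEMMA 3.3 :** *There is a linear map $\mathcal V$ on $\mathcal H$, commuting with $\partial_\theta$, such that $v=\mathcal V\omega$ is solenoidal, $\operatorname{curl}v=\omega$ in $S$, and*

$$\|E^{-3\epsilon}v\|_0+\|\gamma\nabla v\|_0+\|E^{-\epsilon}\gamma v\|_{(2,64)}\lesssim\|\omega\|_{1/\bar W}.$$

*Proof :* Assume that $\|\omega\|_{1/\bar W}=1$, and expand $\omega=\sum_j\omega_{(j)}$ in spherical harmonics of degree $j$. The term $j=0$ is absent, since the flux of $\omega$ through spheres is zero.

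The one-dimensional Sobolev inequality on each cell gives, on each sphere,

$$\int_{|y|<y_N}\bar W|k|^2\lesssim E^\epsilon\int(|k|^2+N^{-2}|\nabla k|^2).$$

By duality,

$$\sum_j(1+j/N)^{-2}\|E^{-\epsilon}\omega_{(j)}\|_0^2\lesssim1.\tag{3.18}$$

Let $d_*$ be the exterior derivative on the unit sphere. Since $\omega_{(j)}$ is closed, we can write $\omega_{(j)}=d_*a_1+ds\wedge(\partial_sa_1+d_*a_0)$, with $a_1$ a coexact 1-form and $a_0$ a function. Set

$$v_{(j)}=a_1+d_*(\Phi-\partial_s\Phi)-j(j+1)\Phi\,ds,\qquad\partial_s^2\Phi-\partial_s\Phi-j(j+1)\Phi=-a_0 .$$

Then $dv_{(j)}=\omega_{(j)}$ and $\operatorname{div}v_{(j)}=0$. We take $\Phi=(2j+1)^{-1}\int_{-1}^1k_j(s,t)a_0(t)\,dt$, where

$$k_j=e^{-j(s-t)}1_{s>t}+e^{(j+1)(s-t)}\big(1_{s<t}-1_{t>0}\,1_{j\le2\epsilon N}\big).$$

Consider $E(s)^{-3\epsilon}(|k_j|+j^{-1}|\partial_sk_j|)E(t)^\epsilon$. If $j>2\epsilon N$ or $t<0$, it is $O(e^{-j|s-t|/2})$. In the remaining case it is $O(e^{-\epsilon N(s+t)}1_{s>t>0})$. In both cases it defines an operator of norm $O(1/j)$ on $L^2$.

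On each sphere, $a_0$ and $a_1$ have norm $O(\|\omega_{(j)}\|/j)$, and the equations for $v_{(j)}$ control its $s$-derivatives. Hence

$$j\|E^{-3\epsilon}v_{(j)}\|_0+\|E^{-3\epsilon}\nabla v_{(j)}\|_0\lesssim\|E^{-\epsilon}\omega_{(j)}\|_0 .$$

Let $v^\flat$ and $v^\sharp$ be the sums over $j\le N$ and $j>N$, and let $v=v^\flat+v^\sharp$. By (3.18),

$$\|E^{-3\epsilon}(v^\flat,\nabla v^\flat)\|_0+N\|E^{-3\epsilon}v^\sharp\|_0\lesssim1 .$$

We have $\gamma\lesssim\bar W^{-1/2}$ on $D$, $|\nabla\gamma|\lesssim NE^{-3\epsilon}$, and $\operatorname{curl}v^\sharp=\omega-\operatorname{curl}v^\flat$. So the curl and divergence of $\gamma v^\sharp$ are bounded in $L^2$, and $\|\gamma v^\sharp\|_1\lesssim1$. This proves the bound on $\gamma\nabla v$. By the plane Sobolev inequality it also bounds $\|\gamma v^\sharp\|_{(2,64)}$.

The same inequality on $\{s<i/N\}$, for $i=0,1,\dots$, gives $\|1_{s<i/N}v^\flat\|_{(2,64)}\lesssim e^{3\epsilon i}$. Summing over layers, we get $\|E^{-4\epsilon}v^\flat\|_{(2,64)}\lesssim1$. ∎

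From now on, triple bars denote a norm of a field plus the same norm of its $\partial_\theta$-derivative.

**LEMMA 3.4 :** *For any field $F$ on $D$ and any $\omega\in\mathcal H$,*

$$|||\eta\,F\times\mathcal V\omega|||_*\lesssim N^{1/16}\,|||F|||_{1/W}\,|||\omega|||_{1/\bar W}.$$

*Proof :* Let $\|G\|_W\le1$ and $\tilde\mu=W_2^{1/2}\mu$. By (3.9), $\|E^{1/2}\tilde\mu\|_{(2,2)}\lesssim1$ and $\|\tilde\mu\|_{(2,4)}\lesssim\|\nabla\tilde\mu\|_0\lesssim N$. Hölder's inequality gives

$$\|E^{15/32}\tilde\mu\|_{(2,64/31)}\lesssim N^{1/16}.$$

Considering $\sigma\le1/4$ and $\sigma\ge1/4$ separately, we see from (3.4) that $\eta W^{1/2}\lesssim E^{-\epsilon}\gamma\,E^{15/32}W_2^{1/2}$. Therefore

$$\|\eta F\times v\|_*\lesssim N^{1/16}\|W^{-1/2}F\|_{(a,2)}\|E^{-\epsilon}\gamma v\|_{(a',64)}$$

for $(a,a')=(2,\infty)$ or $(\infty,2)$. Conclude by the product rule, the imbedding $H^1_\theta\subset L_\theta^\infty$, and Lemma 3.3. ∎

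## 4. LOCAL REMOVAL OF A FORCE

Fix $m>0$. In this section $w\in H^8(S)$ is solenoidal, $r\in H^6(S)$ vanishes for $s<0$, and $\|w\|_8+\|r\|_6\le m$. Constants may depend on $m$. We write $\omega_0=\operatorname{curl}w$.

Call a force $F$ *tame* if $|F|\lesssim\ell^2\min(\rho,1)\,\Xi^2$ in $D$ and $|\nabla F|\lesssim N\ell^2$ on $\{\sigma\le1/2\}$. Apply (3.15) and (3.5) to $(1-\chi_1)F$, and (3.16) to $\chi_1F$. This shows that a tame force satisfies $\|F\|_*\lesssim N^{-1/2}$. In particular, $r$ and $\partial_\theta r$ are tame.

The force $\omega_0\times U$ is much larger. We compensate for it by replacing $\omega_0$, inside each cell, with a vorticity that is exactly transported by $U$.

**LEMMA 4.1 :** *There is $\omega_1\in\mathcal H$, linear in $w$ and supported in $\{|\beta|\ge1\}$, such that*

$$|\omega_1|\lesssim\ell^2\,\Xi,\qquad|\nabla\omega_1|\lesssim N\ell^2\,\Xi^2,\qquad\|F_0\|_*\lesssim N^{-1/2},$$

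*where $F_0=\operatorname{curl}\omega_1+(\omega_0+\omega_1)\times U$. The same bounds hold for $\partial_\theta\omega_1$ and $\partial_\theta F_0$.*

*Proof :* The construction commutes with $\partial_\theta$ and uses only the $C^5$ norm of $w$, so the last assertion follows from the others.

In terms of forms, $\omega\times U=i_U\omega$. By (3.1), the Stokes stream function

$$\Psi=\frac N{N-1}R\,\psi\cos y=-\frac{JU^y}{N-1}=R^{1-N}\Psi_0(y)$$

satisfies $i_U(J\,ds\wedge dy)=d\Psi$. Write

$$\omega_0=a_0J\,ds\wedge dy+(a_1ds+a_2dy)\wedge d\theta,\qquad J\partial_\theta a_0+\partial_sa_2-\partial_ya_1=0 .$$

Fix a cell, let $y=y_0$ be its cone $\alpha=0$, and put $c(\theta)=a_0(0,y_0,\theta)$. Define $n=n_1dy+n_2d\theta$ by

$$n_1=\int_0^s(a_0-c)J\,ds',\qquad n_2=\int_0^sa_1\,ds'+\int_{y_0}^ya_2(0,y',\theta)\,dy'+c'(\theta)\,n_3,$$

$$n_3=\int_{y_0}^y\left[\Big(\frac13+\frac1{N-1}\Big)R^3\Big(\frac{\Psi_0(y')}{\Psi_0(y)}\Big)^{3/(N-1)}-\frac13\right]\cos y'\,dy' .$$

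A direct computation gives

$$\omega_0-dn=cJ\,ds\wedge dy-c'\big(dn_3+\tfrac13(1-R^3)\cos y\,dy\big)\wedge d\theta .$$

The function $R^3|\Psi_0|^{-3/(N-1)}$ is constant along $U$. It follows that $U\cdot\nabla n_3+\frac13(1-R^3)\cos y\,U^y=-\Psi$, and hence

$$i_U(\omega_0-dn)=d(c\Psi).\tag{4.1}$$

Let $\chi$ be a smooth function of $\beta$, equal to $0$ for $|\beta|\le1$ and to $1$ for $|\beta|\ge2$. Set $\omega_1=-d(\chi n)$ in each cell. On $\operatorname{supp}\chi$ we have

$$|s|+|y-y_0|+|a_0-c|\lesssim\ell/N,\qquad|\nabla^k\chi|\lesssim(N\Xi)^k,\qquad|\partial_s\chi|\lesssim N,\qquad|U\cdot\nabla\chi|\lesssim N^2\rho .$$

To estimate $n_3$, write $\Psi_0=(y-y_0)\tilde\Psi$. Then $|\tilde\Psi|\simeq N|\beta|\rho^{-1/2}$ and $|\tilde\Psi^{(k)}|\lesssim N^{k+1}$. On $\operatorname{supp}\chi$ this gives $|\tilde\Psi|\simeq N/\Xi\gtrsim Ne^{-N/2}$, so the power in the definition of $n_3$ is bounded. Substitute $y'=y_0+t(y-y_0)$ and note that $|\tilde\Psi(y')|\gtrsim|\tilde\Psi(y)|$. We obtain $|\nabla^kn_3|\lesssim N^{-1}(N\Xi)^k$. Thus

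$$|\nabla^k(\chi n_1)|\lesssim\ell^2N^{-2}(N\Xi)^k\quad(k\le3),\qquad|\nabla^k(\chi n_2)|\lesssim\ell N^{-1}(N\Xi)^k\quad(k\le2).$$

The bounds on $\omega_1$ follow. Moreover, $\operatorname{curl}\omega_1\equiv\Delta(\chi n)$, which equals $\Delta(\chi n_2)\nabla\theta$ plus a tame force. By (4.1),

$$\begin{aligned}i_U(\omega_0+\omega_1)\equiv{}&-(1-\chi)\Psi\,da_0+(a_0-c)\Psi\,d\chi-J^{-1}n_1\,\partial_s\chi\,d\Psi\\&+\big[(1-\chi)(a_1U^s+a_2U^y)-n_2\,U\cdot\nabla\chi\big]d\theta .\end{aligned}$$

The right side is supported in $\{|\beta|\le2\}$, where $|\Psi|\lesssim\min(\rho,\rho^{1/2})$. Its first line is $O(\ell^2\rho)$, hence tame, and the bracket is $O(N\ell\rho)$.

Altogether, modulo gradients, $F_0$ is a tame force plus $k\nabla\theta$ with $|k|\lesssim N\ell\min(\rho,1)\,\Xi^2$. By (3.15) and (3.5), $\|k\nabla\theta\|_*\lesssim N^{-1/2}$. ∎

**PROPOSITION 4.2 :** *There is $\delta\in(0,10^{-3}]$, depending only on $m$, with the following property. Let $D'=\{-\delta<s<1/2,\ |y|<1/2\}$. For all large $N$ there is a solenoidal field $v_N(w,r)\in H^8_{loc}(D')$, continuous in $(w,r)$, such that*

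$$\mathcal N(w+v_N)\equiv\mathcal N(w)-r\quad\text{in }D'.\tag{4.2}$$

*On each compact subset of $D'\cap\{s<0\}$, the $H^8$ norm of $v_N$ and its Lipschitz constant with respect to $w\in H^8(S)$ tend to zero as $N\to\infty$, uniformly in $(w,r)$.*

*Proof :* We seek $v_N=U+v$, where $v=\mathcal V(\omega_1+\omega)$. By (3.17), equation (4.2) holds if $\omega\in\mathcal H$ solves

$$\omega=-T\big[F_0+r+(\omega_1+\omega)\times w+\eta\,(\omega_0+\omega_1+\omega)\times v\big].\tag{4.3}$$

Put $t=N^{-1/2}+|||\omega|||_{1/W}$. By Lemma 4.1 and (3.5), $|||\omega_1+\omega|||_{1/\bar W}\lesssim t$. We estimate the terms in brackets in $|||\cdot|||_*$.

The sum $F_0+r+\omega_1\times w$ is $O(N^{-1/2})$, by Lemma 4.1 and tameness. The term $\omega\times w$ is $O(\delta t)$ by (3.15). The term $\eta\,\omega\times v$ is $O(N^{1/16}t^2)$ by Lemma 3.4.

It remains to treat $\eta\,\tilde\omega\times v$, where $\tilde\omega=\omega_0+\omega_1$. We split $\tilde\omega$ into three parts.

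1. The part $1_{s<0}\,\tilde\omega$ is bounded. It contributes $O(\delta t)$, by (3.15) and Lemma 3.3.
2. The part $1_{s>0}(1-\chi_1)\tilde\omega$ has $|||\cdot|||_{1/W}$ norm $O(N^{-1/2})$, by (3.5). It contributes $O(N^{-7/16}t)$, by Lemma 3.4.
3. For the part $\chi_1\tilde\omega$, we have $|\operatorname{curl}(\eta\chi_1\tilde\omega\times v)|\lesssim\ell^2(N|v|+\eta\chi_2|\nabla v|)$, and similarly after applying $\partial_\theta$. It contributes $O(\delta t)$, by (3.16) and Lemma 3.3.

Hence the right side of (4.3) has norm at most

$$C\big(N^{-1/2}+(\delta+N^{-7/16})t+N^{1/16}t^2\big).$$

Every term is linear or bilinear in $(w,r,\omega)$, so the same estimates apply to differences. Fix $\delta$ small. For large $N$, (4.3) is then a contraction in a ball of radius $CN^{-1/2}$. The resulting map $(w,r)\mapsto\omega_1+\omega$ has supremum and Lipschitz constant $O(N^{-1/2})$ in $\|\cdot\|_{1/\bar W}$.

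By Lemma 3.3, $v_N\in H^1_{loc}(D')$. Since $U$ is exponentially small on compact subsets of $\{s<0\}$, all the assertions hold with $v_N$ measured in $H^1$. Interior Stokes regularity, applied to (4.2) and to the equation for the difference of two solutions, raises this to $H^8$. For the smallness assertions we use that $r=0$ in $\{s<0\}$. ∎

## 5. CONTRACTIBILITY OF THE ADMISSIBILITY SET

### 5.1. Moving a force to the control region

Let $P$ be a compact metric space and $Q\subset P$ a closed, possibly empty, subset. A *family of flows* is a continuous map $t\mapsto u_t$ from $P$ to the solenoidal fields in $H^8(\Omega_e)$. A *family of forces* is a continuous map $t\mapsto r_t\in H^6(\Omega_e)$ that vanishes for $t$ near $Q$.

We say that a family of forces $r$ *can be moved to* a set $\Sigma$ if the following holds. For every family of flows $u$, there are a family of flows $u'$ and a family of forces $r'$ supported in $\Sigma$ such that

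$$\mathcal N(u_t')\equiv\mathcal N(u_t)-r_t+r_t',\qquad u'_t=u_t\ \text{ on }\partial\Omega_e,\qquad u'_t=u_t\ \text{ for }t\text{ near }Q .$$

Such moves can be composed, and can be applied to the terms of a finite sum one at a time.

Given a family of flows, Lemma 2.1, the Fredholm property and compactness provide a finite-dimensional space $\mathcal F\subset C_c^\infty(B)$ with $\mathcal N'(u_t)V+\mathcal F=V^*$ on $\Omega_e$ for all $t$. By Stokes regularity, the operators

$$L_t(z,\pi,k)=\mathcal N'(u_t)z+\nabla\pi-k,\qquad L_t:(V\cap H^j)\times H^{j-1}\times\mathcal F\to H^{j-2},\tag{5.1}$$

are onto for $j=2$ and $j=8$.

**LEMMA 5.1 :** *Let $B(x_0,4000a)\Subset\Omega_e$, and let $e$ be a unit vector. A family of forces supported in $B(x_0,a)$ can be moved to*

$$\bar B\cup\{x:\ |x-x_0|\le201a,\ (x-x_0)\cdot e\ge3a\}.$$

*Proof :* By a rigid motion and the Navier-Stokes scaling, we may assume that $a=10^{-3}$, $x_0=(1-a)x_*$ and $e=-x_*$, where $x_*=(1,0,0)$. Then $r_t$ vanishes for $s<0$, and $B(0,3)\subset\Omega_e$.

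Choose a continuous function $\lambda_t\in[1/2,1]$ that equals $1/2$ near $Q$ and equals $1$ wherever $r_t\ne0$. Put $s_t=s+\log\lambda_t$.

For $z\in V\cap H^8$ with $\|z\|_8\le1$, let $w=u_t+z$. The pairs $(\lambda_tw(\lambda_t\,\cdot),\,r_t)$ are bounded on $S$ by a single constant $m$. Apply Proposition 4.2 to them and undo the dilation. We obtain $v$ and $\pi$ such that

$$\mathcal N(w+v)-\mathcal N(w)+r_t+\nabla\pi=0$$

on the box $\Sigma_t=\{-\tfrac34\delta\le s_t\le\tfrac14,\ |y|\le\tfrac14,\ |\theta|\le\tfrac14\}$.

Normalize $\pi$ to vanish at the point $(s_t,y,\theta)=(-\delta/2,0,0)$. Write $v=\operatorname{curl}A$ by the Poincaré homotopy formula based at that point, in these coordinates. The formula is bounded on $H^8$ of any coordinate box containing the base point. Hence, on $\Sigma_t\cap\{s_t\le-\delta/4\}$, the triple $(v,A,\pi)$ and its Lipschitz constant in $z$ tend to zero in $H^8\times H^8\times H^7$ as $N\to\infty$.

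Let $\eta_0$ equal $1$ on $B(x_*,1/10)$ and be supported in $B(x_*,1/5)$. Let $\eta_1$ and $\eta_2$ increase from $0$ to $1$ across $[-2\delta/3,-\delta/2]$ and $[-\delta/3,-\delta/4]$, respectively. The function $\tilde\eta=\eta_0\,\eta_1(s_t)$ is supported in $\Sigma_t$. It equals $1$ near $\operatorname{supp}r_t$, and it vanishes identically when $\lambda_t=1/2$. Define on $\Omega_e$

$$\hat v=\operatorname{curl}(\tilde\eta A)=\tilde\eta v+\nabla\tilde\eta\times A,\qquad\mathcal R=\mathcal N(w+\hat v)-\mathcal N(w)+r_t+\nabla(\tilde\eta\pi).$$

These are continuous in $(t,z)$, with values in $H^8$ and $H^6$, and they vanish for $t$ near $Q$. Also $\mathcal R=0$ wherever $\tilde\eta$ is locally $0$ or locally $1$.

The error $(1-\eta_2(s_t))\mathcal R$ and its Lipschitz constant in $z$ tend to zero in $H^6$. The operators (5.1) do not depend on $N$. So for large $N$, Lemma 2.2 gives continuous families $z_t$ and $k_t\in\mathcal F$, vanishing near $Q$, with

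$$\mathcal N(u_t+z_t)-\mathcal N(u_t)+(1-\eta_2(s_t))\mathcal R\equiv k_t .$$

Take $u_t'=u_t+z_t+\hat v$ and $r'_t=k_t+\eta_2(s_t)\mathcal R$.

On the support of the last term, $|x|^2\le1+\delta$ and $1/10\le|x-x_*|\le1/5$. There we have $|x-x_0|\le201a$ and

$$(x-x_0)\cdot e=\tfrac12\big(1-|x|^2+|x-x_*|^2\big)-a\ge3a .\qquad∎$$

**PROPOSITION 5.2 :** *Every family of forces can be moved to $\bar B$.*

*Proof :* Fix a family of flows. Choose $\chi\in C_c^\infty(\Omega_e)$ so that $\sup_t\|(1-\chi)r_t\|_0$ is small. Lemma 2.2, applied to (5.1) with $j=2$, replaces $(1-\chi)r_t$ by a force in $\mathcal F$. By Stokes regularity the new flows are continuous into $H^8$. We may therefore assume that the forces are supported in a fixed compact subset of $\Omega_e$.

By [8, Lemma 1.1], there is $\varrho\in C^2(\bar\Omega_e)$ that is positive in $\Omega_e$, zero on $\partial\Omega_e$, and has no critical point outside $B$. The forces are supported in $\bar B\cup\{\varrho\ge\tau_0\}$ for some $\tau_0>0$.

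By Taylor's formula we can choose $a,c>0$ with the following property. For every $x_0\in\{\varrho\ge\tau_0\}\setminus B$, Lemma 5.1 applies with $e=\nabla\varrho(x_0)/|\nabla\varrho(x_0)|$, and its target set lies in $\bar B\cup\{\varrho\ge\varrho(x_0)+c\}$.

Suppose the forces are supported in $\bar B\cup\{\varrho\ge\tau\}$, with $\tau\ge\tau_0$. A partition of unity splits them into a part supported in $\bar B$ and finitely many parts supported in balls $B(x_0,a)$, with $x_0\in\{\varrho\ge\tau\}\setminus B$. Moving these in turn replaces $\tau$ by $\tau+c$. After finitely many rounds, $\tau>\max\varrho$. ∎

### 5.2. The main theorem

**THEOREM 5.3 :** *Let $\Omega\subset\mathbb R^3$ be bounded and connected with smooth boundary, let $\Gamma_c\subset\Gamma$ be open and nonempty, and let $\nu>0$. Let $f\in C^\infty(\bar\Omega)$ and $b\in C^\infty(\Gamma)$, with $\int_\Gamma b\cdot n=0$. Then $\mathcal U_{ad}$ is nonempty and contractible, and it is diffeomorphic to $\ell^2$.*

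*Proof :* Let $P$ be the closed unit ball of $\mathbb R^j$, $j\ge0$, and let $Q$ be its boundary. We show that every continuous map $u:Q\to\mathcal U_{ad}$ extends to $P$. For $j=0$ this means that $\mathcal U_{ad}\neq\varnothing$.

By Proposition 2.3 we may assume that $u$ is continuous into $H^9(\Omega)$. For $t\in Q$, let $\pi_t$ be the function of mean zero with $\mathcal N(u_t)+\nabla\pi_t=f$. Take a continuous function $\vartheta$ that is $0$ near $0$ and $1$ near $1$, and set

$$u_t=u_*+\vartheta(|t|)(u_{t/|t|}-u_*),\qquad\pi_t=\vartheta(|t|)\pi_{t/|t|}\qquad(t\in P).$$

For $j=0$, set $u_t=u_*$ and $\pi_t=0$.

Near $\Gamma\cap\Omega_e$, write $u_t$ as a curl and extend the vector potential by a bounded linear operator. This extends $u_t$ to a family of flows on $\Omega_e$. Extend $r_t=\mathcal N(u_t)+\nabla\pi_t-f$ by a bounded linear operator as well. It vanishes for $t$ near $Q$, so it is a family of forces.

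Proposition 5.2 gives flows $u'_t$, equal to $u_t$ for $t\in Q$. Since $\bar B\cap\bar\Omega=\varnothing$,

$$\mathcal N(u'_t)\equiv\mathcal N(u_t)-r_t\equiv f\quad\text{in }\Omega .$$

The trace of $u_t'-u_t$ on $\Gamma$ belongs to $H^{15/2}(\Gamma)$ and has zero flux. It vanishes on $\Gamma\setminus\Omega_e\subset\partial\Omega_e$. It therefore lies in $\mathbf W_n(\Gamma_c)$, and $t\mapsto u'_t|_\Omega$ is the required extension.

Thus $\mathcal U_{ad}$ is nonempty and path connected, and all its homotopy groups vanish. A metrizable Banach manifold with these properties is contractible [15]. Finally, homotopy equivalent separable metrizable smooth manifolds modeled on $\ell^2$ are diffeomorphic [4]. ∎

*Remark :* Suppose that $\Gamma_c$ lies in one component of $\Gamma$. Then controls do not alter the flux through any component. So every set of fluxes with sum zero is realized by a stationary flow that equals $b$ outside an arbitrarily small patch. Also, any two solutions of the uncontrolled problem, even on separate branches, are joined by stationary flows at the same Reynolds number whose boundary values vary only on that patch.

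## 6. THE OPTIMIZATION PROBLEMS

The critical points of $\mathcal K$ on $\mathcal U_{ad}$ are the admissible flows that satisfy the Lagrange multiplier rule, from which the optimality system of [9] is derived.

**THEOREM 6.1 :** *Under the hypotheses of Theorem 5.3, both $\mathfrak J$ and $\mathcal K$ attain their infima on $\mathcal U_{ad}$. If $\mathcal K$ has two distinct local minimizers on $\mathcal U_{ad}$, then it has a third critical point.*

*Proof :* The set $\mathcal U_{ad}$ is nonempty by Theorem 5.3. It is weakly sequentially closed, because $X$ imbeds compactly in $L^4$. Both functionals are weakly lower semicontinuous, and their sublevel sets in $\mathcal U_{ad}$ are bounded. For $\mathcal K$ this follows from Korn's inequality. For $\mathfrak J$ it follows from the estimate

$$\|u\|_1\le C(1+\|g\|_{1,\Gamma_c}+\|u\|_{L^4}^2)$$

of [9, Section 5]. Hence minimizers exist.

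Give $X$ the equivalent inner product for which $\mathcal K(u)=\frac12\|u-u^\circ\|_X^2+\text{const}$, with $u^\circ\in u_*+X$. Let $u_k$ be a Palais-Smale sequence on $\mathcal U_{ad}$. We may assume that $u_k\to u\in\mathcal U_{ad}$ weakly, and strongly in $L^4$.

Then $\mathcal N'(u_k)$ converges in $\mathcal L(X;V^*)$ to the surjection $\mathcal N'(u)$. Consequently there are bounded multipliers $\mu_k\in V$ with $u_k-u^\circ-\mathcal N'(u_k)^*\mu_k\to0$. Since $\mathcal N(u_k)\equiv\mathcal N(u)$,

$$\mathcal N'(u_k)(u_k-u)\equiv\operatorname{div}\big((u_k-u)\otimes(u_k-u)\big)\to0\quad\text{in }V^* .$$

It follows that $(u_k-u^\circ,u_k-u)_X\to0$, so $u_k\to u$ strongly. Thus $\mathcal K$ satisfies the Palais-Smale condition.

If one of the two local minimizers is not an isolated critical point, there is nothing to prove. Otherwise we use the mountain pass theorem [1]: on a complete connected Riemannian Hilbert manifold, a smooth function that satisfies the Palais-Smale condition and has two isolated local minima has a third critical point. The manifold $\mathcal U_{ad}$ is complete because it is closed, and it is connected by Theorem 5.3. ∎

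## REFERENCES

[1] K.-C. CHANG, *Infinite Dimensional Morse Theory and Multiple Solution Problems.* Birkhäuser, Boston, 1993.

[2] J.-M. CORON, *On the controllability of the 2-D incompressible Navier-Stokes equations with the Navier slip boundary conditions.* ESAIM Control Optim. Calc. Var. 1, 35-75, 1996.

[3] J.-M. CORON and E. TRÉLAT, *Global steady-state controllability of one-dimensional semilinear heat equations.* SIAM J. Control Optim. 43, 549-569, 2004.

[4] J. EELLS and K. D. ELWORTHY, *Open embeddings of certain Banach manifolds.* Ann. of Math. 91, 465-485, 1970.

[5] C. FABRE and G. LEBEAU, *Prolongement unique des solutions de l'équation de Stokes.* Comm. Partial Differential Equations 21, 573-596, 1996.

[6] F. FORSTNERIČ, *Stein Manifolds and Holomorphic Mappings*, 2nd ed. Springer, Cham, 2017.

[7] H. FUJITA and H. MORIMOTO, *A remark on the existence of the Navier-Stokes flow with non-vanishing outflow condition.* GAKUTO Internat. Ser. Math. Sci. Appl. 10, 53-61, 1997.

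[8] A. FURSIKOV and O. IMANUVILOV, *Controllability of Evolution Equations.* Lecture Notes Series 34, Seoul National University, 1996.

[9] M. GUNZBURGER, L. HOU and T. SVOBODNY, *Analysis and finite element approximation of optimal control problems for the stationary Navier-Stokes equations with Dirichlet controls.* RAIRO Modél. Math. Anal. Numér. 25, 711-748, 1991.

[10] F. HUANG, Z. LIU and Y. ZHUO, *Global controllability of the Navier-Stokes equations with no-slip walls.* arXiv:2612.21185, 2026.

[11] O. IMANUVILOV and J.-P. PUEL, *Global Carleman estimates for weak solutions of elliptic nonhomogeneous Dirichlet problems.* Int. Math. Res. Not., no. 16, 883-913, 2003.

[12] M. KOROBKOV, K. PILECKAS and R. RUSSO, *Solution of Leray's problem for stationary Navier-Stokes equations in plane and axially symmetric spatial domains.* Ann. of Math. 181, 769-807, 2015.

[13] J. LERAY, *Étude de diverses équations intégrales non linéaires et de quelques problèmes que pose l'hydrodynamique.* J. Math. Pures Appl. 12, 1-82, 1933.

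[14] J. LIAO, Q. LÜ, Y. WANG and P. ZHANG, *Small time global controllability of Navier-Stokes equations.* arXiv:2612.24492, 2026.

[15] R. PALAIS, *Homotopy theory of infinite dimensional manifolds.* Topology 5, 1-16, 1966.

[16] D. PELLEGRINO and E. TEIXEIRA, *Runge approximation for the p-Laplace equation.* arXiv:2612.35857, 2026.

[17] M. SCHMIDT and E. TRÉLAT, *Controllability of Couette flows.* Commun. Pure Appl. Anal. 5, 201-211, 2006.

[18] R. TEMAM, *Navier-Stokes Equations.* North-Holland, Amsterdam, 1979.

[19] Z. ZHANG, *Leray's problem for the stationary Navier-Stokes equations with low-regularity data in planar and three-dimensional axisymmetric Lipschitz domains.* arXiv:2611.29707, 2026.
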